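# Does Escaping the Curse of Horizon Require a Long Proof? A Potential Argument for Monotonic Value Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$, $K$ episodes, and total reward at most $1$ per episode. Zhang, Ji and Du (2021) proved that their algorithm, Monotonic Value Propagation (MVP), has regret $O\big((\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAHK/\delta)\big)$ with probability $1-\delta$.

We give a short proof of this theorem, for the same algorithm and with the same logarithmic factors. A quadratic potential pays for the bonus in the empirical model, and *squaring* the potential carries the resulting inequality to the true model. An exponential moment of the regret is then bounded by a telescoping product of visit counts. The only imported result is the empirical Bernstein inequality for i.i.d. samples. The proof needs no martingale concentration inequality, no variance under the true transitions, no moment recursion and no stopping time.

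## 1 Introduction

Episodic reinforcement learning (RL) adds planning over $H$ steps to the contextual bandit problem. Jiang and Agarwal (2018) asked whether this must cost a factor polynomial in $H$ when the total reward of an episode is at most one. Wang et al. (2020) showed that it need not. Zhang, Ji and Du (2021) then gave an efficient algorithm, MVP, whose regret matches the bandit lower bound $\Omega(\sqrt{SAK})$ up to logarithms and an additive $S^2A$.

MVP takes a few lines to state, but its analysis is long. It splits the regret into two martingales and a sum of Bellman errors, and bounds that sum by two sums of variances. Each variance sum is controlled by a recursion through the moments of order $2,4,8,\dots$, with a Freedman-type inequality at every order. Later analyses of related algorithms avoid the recursion but keep much of the remaining machinery. This raises a question:

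<p align="center"><b>Can the regret of MVP be read off from a single one-step inequality?</b></p>

### 1.1 Main Results

We show that it can. Below, $\iota$ is the confidence parameter in the bonus of MVP, and $\ell=\ln(1+KH)$.

**Theorem 1** (Zhang, Ji and Du, 2021). *Let rewards be non-negative and sum to at most $1$ in each episode. Fix $K\ge1$ and $\delta\in(0,1)$, and run MVP with $\iota\ge\ln\big(10S^2AH\log_2(2KH)/\delta\big)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\Big(\sqrt{SAK\,\iota\,\ell}+S^2A\,\iota\,\ell\Big).$$
*For $\iota$ of the order of its lower bound, this is $O\big((\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAHK/\delta)\big)$.*

The original paper sets $\iota=\ln(2/\delta)$ and rescales $\delta$ at the end. The resulting $\iota$ satisfies our condition. Our contribution is the proof, which Table 1 compares with earlier ones.

| Analysis | Algorithm | Treatment of variances | Martingale concentration | Cuts episodes when a count doubles |
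|---|---|---|---|---|
| Zhang, Ji and Du (2021) | MVP | true variances; moment recursions | Yes | Yes |
| Zhou, Zhang and Du (2023) | MVP-V | true variances; self-bounding sums | Yes | Yes |
| Lee and Oh (2025) | EQO | true variances; differences of squares | Yes | Yes |
| This paper | MVP | empirical variances; one identity | No | No |

*Table 1: Proofs of $\widetilde O(\sqrt{SAK}+S^2A)$ regret, where $\widetilde O$ hides logarithms.*

Two ideas account for the savings.

1. **Changing the model by squaring.** Jensen's inequality $(Pf)^2\le Pf^2$ survives when the left-hand $P$ is replaced by its estimate from $n$ samples. The error is $O(S\iota/n)$, uniformly over bounded $f$. We can therefore analyze the bonus entirely in the empirical model and change models once.
2. **Multiplying over episodes.** We bound the regret of an episode through a negative moment of the factor by which the visit counts grow. These factors telescope, and Markov's inequality finishes the proof.

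## 2 Preliminaries

**Notations.** For a probability vector $p$ and a function $f$ on states, write $pf=\sum_s p(s)f(s)$ and $\mathbb V(p,f)=pf^2-(pf)^2$. Operations on functions are pointwise, and $\mathbf 1_s$ is the indicator of state $s$.

**Episodic Reinforcement Learning.** Playing action $a$ in state $s$ yields a random reward with mean $r(s,a)$ and a next state drawn from $P_{s,a}$. These laws are unknown and do not depend on the level $h\in\{1,\dots,H\}$. A policy $\pi$ consists of maps $\pi_h$ from states to actions. With all values zero at level $H+1$, the value functions satisfy
$$V_h^\pi(s)=r(s,\pi_h(s))+P_{s,\pi_h(s)}V^\pi_{h+1},\qquad Q_h^*(s,a)=r(s,a)+P_{s,a}V^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$

**Assumption 1.** Under every policy, almost surely, the rewards of an episode are non-negative and sum to at most $1$.

We use only two consequences: rewards lie in $[0,1]$, and so do $V_h^\pi$, $Q_h^*$ and $V_h^*$.

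If the assumption is imposed only on trajectories from the initial distribution, read every statement below for states $s$ that some policy can reach at level $h$. Nothing else changes, because $P_{s,a}$ and its empirical estimate are then supported on states reachable at level $h+1$.

**Regret.** In episode $k$ the agent follows a policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\rho_1^k(s_1^k),\qquad\text{where }\ \rho_h^k=V_h^*-V_h^{\pi^k}\in[0,1].$$
We write $\mathbb E_k$ for expectation given the first $k-1$ episodes and $s_1^k$.

## 3 Background and Related Work

**Previous Proofs.** Bernstein bonuses give the optimal leading term in Azar et al. (2017) and Zanette and Brunskill (2019), with additive terms polynomial in $H$. Zhang, Ji and Du (2021) removed that dependence. Their moment recursion can be replaced by the inequality $\mathrm{Var}(Y^2)\le4\|Y\|_\infty^2\mathrm{Var}(Y)$; see Chen et al. (2021) and Zhou, Zhang and Du (2023). The latter paper also proves variance-dependent bounds, which we do not pursue.

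The closest work, and the simplest earlier proof of this rate that we know, is Lee and Oh (2025), extended in Lee and Oh (2026). It concerns a different algorithm, EQO, whose bonus is proportional to $1/n$. We take two devices from it. One is to split $\sqrt{\mathbb V/n}$ into $\lambda\mathbb V$ and a multiple of $1/(\lambda n)$. The other is to pay for variances with squares of value functions.

Their proof uses six high-probability events, and controls the true variances of both the optimal value and the estimation error. It passes from expected to realized bonuses through a stopping time and Freedman's inequality. Lemmas 5 and 6 below replace these steps.

**Other Borrowed Tools.** Comparing the standard deviations of the estimated and optimal values by the triangle inequality is standard (Azar et al., 2017; Zanette and Brunskill, 2019). Lemma 5 is a bounded-function form of the Cauchy–Schwarz bound $(qf)^2\le(1+\chi^2(q\|p))\,pf^2$. Related changes of measure with second-order error appear in Ménard et al. (2021) and Foster et al. (2021). Lemma 6 uses the usual Feynman–Kac supermartingale. Inequality (9) is the diagonal case of the determinant argument for linear bandits (Abbasi-Yadkori et al., 2011).

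**Other Regret Bounds.** Zhou et al. (2026) remove even the logarithmic dependence on $H$, at the price of an additive $S^8A^3$. For level-dependent transitions, Zhang et al. (2024) remove the additive term, and Zamir et al. (2026) remove the logarithms from the leading term of the expected regret. These results do not imply Theorem 1, and we do not use them.

## 4 Main Algorithm

We restate MVP in closed form. Let $N^k(s,a)$ count the visits to $(s,a)$ before episode $k$, and let $\mathcal L=\{1,2,4,\dots\}\cap[1,KH/2]$. The constants are $c_1=460/9$, $c_2=2\sqrt2$ and $c_3=544/9$.

> **Algorithm 1: MVP (Zhang, Ji and Du, 2021), episode $k$.**
>
> 1. For each visited pair $(s,a)$, let $n=n^k(s,a)$ be the largest element of $\mathcal L$ not exceeding $N^k(s,a)$. Let $\hat P^k_{s,a}$ be the empirical law of the next state over visits $1,\dots,n$. Let $\hat r^k(s,a)$ be the average reward over visits $\lfloor n/2\rfloor+1,\dots,n$. For an unvisited pair, take $n^k(s,a)=1$ and zero estimates.
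> 2. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, with $\varepsilon=\iota/n^k(s,a)$, compute
> $$b_h^k(s,a)=c_1\sqrt{\mathbb V(\hat P^k_{s,a},V^k_{h+1})\,\varepsilon}+c_2\sqrt{\hat r^k(s,a)\,\varepsilon}+c_3\varepsilon,$$
> $$Q_h^k(s,a)=\min\big\{\hat r^k(s,a)+\hat P^k_{s,a}V^k_{h+1}+b^k_h(s,a),\,1\big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).$$
> 3. Follow the policy $\pi^k$ that is greedy for $Q^k$, breaking ties by a fixed rule.

An unvisited pair has $b_h^k\ge1$, so $Q_h^k=1$ for any non-negative estimates. In the analysis we may therefore set $\hat r^k=r$ and $\hat P^k=P$ at such pairs.

The update schedule guarantees
$$N^k(s,a)+1\le4\,n^k(s,a).\tag{1}$$
This is clear for an unvisited pair. For a visited pair, either $2n\in\mathcal L$ and $N^k<2n$, or $2n>KH/2$ and $N^k<KH<4n$.

## 5 Technique Overview

**Main Difficulty.** Three things obstruct a direct summation of one-step errors. The bonus contains a variance, whose sum over an episode must not cost a factor $H$. The value estimates depend on $\hat P$, so concentration for a fixed function does not let us replace $\hat P$ by $P$. Finally, the estimates are frozen during an episode, so the sum of $1/n$ along one trajectory can be as large as $H$.

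**Technique 1: Changing the Model by Squaring.** Under $\hat P$, the difference $V-V^*$ rises on average by the suboptimality of the chosen action, up to the bonus and a confidence width. We add $\lambda$ times two quadratics, whose convexity reduces both errors to $O(\varepsilon/\lambda)$. This gives a bounded potential $F$ that is nearly a submartingale under $\hat P$. By Jensen's inequality across the two models, $F^2$ is nearly a submartingale under $P$. That inequality holds for all bounded functions at once, so it does not matter how $F$ depends on the data.

**Technique 2: Multiplying over Episodes.** For a potential that is at least $1$, an additive error $x$ is at most a multiplicative error $e^x$. Iterating gives a bound of the form $\mathbb E\,e^{-\sum x}\le1-\Omega(\text{regret})+O(\lambda)$. Trajectories with very large $\sum x$ cause no trouble here, so they need not be cut. An episode with large regret must make the product of the visit counts grow, and that product never exceeds $(1+KH)^{SA}$.

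## 6 Proof of Theorem 1

The lemmas of this section are proved in Appendices B–D. When $k,h,s,a$ are fixed, we drop the index $k$ and write $P,\hat P,r,\hat r,b$ for the values at $(s,a)$. We also put
$$\varepsilon=\iota/n^k(s,a),\qquad\sigma^2=\mathbb V(\hat P,V_{h+1}),\qquad\sigma_*^2=\mathbb V(\hat P,V^*_{h+1}).$$

### 6.1 Proof of Optimism

Let $\mathcal E_k$ be the event that, in episode $k$, for all $(s,a)$ and all $f\in\{V_2^*,\dots,V_{H+1}^*\}\cup\{\mathbf 1_{s'}\}_{s'}$,
$$|\hat r-r|\le2\sqrt{\hat r\varepsilon}+6\varepsilon,\qquad|(\hat P-P)f|\le\sqrt{2\,\mathbb V(\hat P,f)\,\varepsilon}+3\varepsilon.\tag{2}$$
This event is determined by the first $k-1$ episodes. It implies
$$\big|\hat r+\hat PV^*_{h+1}-Q_h^*(s,a)\big|\le\xi:=\sigma_*\sqrt{2\varepsilon}+2\sqrt{\hat r\varepsilon}+9\varepsilon.\tag{3}$$

**Lemma 2.** *The events $\mathcal E_1,\dots,\mathcal E_K$ all hold with probability at least $1-9S^2AH\log_2(2KH)\,e^{-\iota}$.*

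**Lemma 3.** *On $\mathcal E_k$, we have $V_h\ge V_h^*$ for every $h$.*

### 6.2 Bounding the One-Step Error

Throughout this subsection $\mathcal E_k$ holds, $a=\pi_h^k(s)$, and $\Delta=V_h^*(s)-Q_h^*(s,a)\in[0,1]$. Fix $\lambda\in(0,1/5]$, a parameter of the analysis only, and define
$$F_h=1+V_h-V_h^*+\lambda(1-V_h)^2+\lambda(2-V_h^*)^2.\tag{4}$$
By Lemma 3, $1\le F_h\le3$.

**Lemma 4** (Empirical model). $\ F_h(s)+\Delta\le\hat PF_{h+1}+700\,\varepsilon/\lambda$.

**Lemma 5** (Jensen's inequality across models). *Every $f$ with values in $[0,1]$ satisfies $(\hat Pf)^2\le Pf^2+8S\varepsilon$.*

Now square Lemma 4. The numbers $F_h(s)+\Delta$ and $\hat PF_{h+1}$ are positive and sum to at most $7$. Using Lemma 5 with $f=F_{h+1}/3$ in the last step,
$$F_h(s)^2+\Delta\le(F_h(s)+\Delta)^2\le(\hat PF_{h+1})^2+\frac{4900\,\varepsilon}{\lambda}\le PF_{h+1}^2+\Big(\frac{4900}\lambda+72S\Big)\varepsilon.\tag{5}$$
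Define
$$U_h=11-F_h^2-\rho_h\in[1,10],\qquad\kappa=4\Big(\frac{4900}\lambda+72S\Big)\iota.\tag{6}$$
The Bellman equations give $\rho_h(s)=\Delta+P\rho_{h+1}$. So (5) and (1) yield the one-step inequality
$$PU_{h+1}\le U_h(s)+\frac{\kappa}{N^k(s,a)+1}.\tag{7}$$

### 6.3 Regret Analysis

Let
$$Z_k=\mathbb I[\mathcal E_k]\,\rho_1^k(s_1^k),\qquad X_k=\sum_{h=1}^H\frac1{N^k(s_h^k,a_h^k)+1}.\tag{8}$$
Iterating (7) through one episode gives the following bound.

**Lemma 6.** $\ \mathbb E_k\big[e^{(Z_k-15\lambda)/20}\,(1+X_k)^{-\kappa}\big]\le1$.

**Putting All Together.** Since $1+\sum_i y_i\le\prod_i(1+y_i)$ for $y_i\ge0$,
$$1+X_k=1+\sum_{s,a}\frac{N^{k+1}(s,a)-N^k(s,a)}{N^k(s,a)+1}\le\prod_{s,a}\frac{N^{k+1}(s,a)+1}{N^k(s,a)+1}.$$
The right side telescopes over $k$, so
$$\prod_{k=1}^K(1+X_k)\le(1+KH)^{SA}=e^{SA\ell}.\tag{9}$$
By the tower rule, the product over $k$ of the variables in Lemma 6 has expectation at most $1$. With (9), this gives
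$$\mathbb E\exp\Big(\frac1{20}\sum_{k=1}^K(Z_k-15\lambda)\Big)\le e^{\kappa SA\ell}.$$
By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_{k=1}^KZ_k\le15\lambda K+20\kappa SA\ell+20\iota=O\Big(\lambda K+\frac{SA\iota\ell}\lambda+S^2A\iota\ell\Big).$$
Take $\lambda=\min\{1/5,\sqrt{SA\iota\ell/K}\}$. Then $1/\lambda\le5+\sqrt{K/(SA\iota\ell)}$, and the bound becomes $O(\sqrt{SAK\iota\ell}+S^2A\iota\ell)$.

When every $\mathcal E_k$ holds, $\sum_kZ_k=\mathrm{Regret}(K)$. By Lemma 2, the total failure probability is at most $10S^2AH\log_2(2KH)\,e^{-\iota}\le\delta$. This proves Theorem 1. $\blacksquare$

## 7 Conclusion

The regret bound of MVP follows from the one-step inequality (7) and the counting inequality (9). The proof also shows that the bonus constants need no fine tuning. Any absolute constants $c_1\ge\sqrt2$, $c_2\ge2$ and $c_3\ge19/2$ work, after adjusting the number $700$ in Lemma 4. The additive $S^2A$ term comes only from the factor $S$ in Lemma 5, and our argument does not remove it.

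## Appendix A. Technical Lemma

**Lemma 7** (Audibert et al., 2009, Theorem 1). *Let $Y_1,\dots,Y_t$ be i.i.d. with values in $[0,1]$. Put $\bar Y=\frac1t\sum_iY_i$ and $\hat v=\frac1t\sum_i(Y_i-\bar Y)^2$. For every $\iota>0$, with probability at least $1-3e^{-\iota}$,*
$$|\bar Y-\mathbb EY_1|\le\sqrt{2\hat v\iota/t}+3\iota/t.$$

## Appendix B. Missing Proofs in Section 6.1

### B.1 Proof of Lemma 2

Unvisited pairs satisfy (2) by our convention. For each $(s,a)$, draw in advance an i.i.d. sequence of (reward, next state) pairs, and let the $j$-th visit reveal the $j$-th pair.

Fix $(s,a)$ and $n\in\mathcal L$. Apply Lemma 7 to the values of each of the $H+S$ functions $f$ at the first $n$ next states. Apply it also to rewards $\lfloor n/2\rfloor+1,\dots,n$. There are at least $n/2$ of these, and their empirical variance is at most their mean $\hat r$. These bounds give (2) in every episode with $n^k(s,a)=n$.

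A union bound over $SA|\mathcal L|(H+S+1)\le3S^2AH\log_2(2KH)$ applications finishes the proof. $\blacksquare$

### B.2 Proof of Lemma 3

We use backward induction, the case $H+1$ being trivial. Suppose $D=V_{h+1}-V^*_{h+1}\ge0$, and fix any $(s,a)$. Since $D\le1$, we have $\mathbb V(\hat P,D)\le\hat PD$. The triangle inequality for standard deviations and AM–GM give
$$\sigma_*\sqrt{2\varepsilon}\le\sigma\sqrt{2\varepsilon}+\sqrt{2\varepsilon\,\hat PD}\le\sigma\sqrt{2\varepsilon}+\hat PD+\varepsilon/2.$$
As $c_1\ge\sqrt2$, $c_2\ge2$ and $c_3\ge19/2$, it follows that $\xi\le b+\hat PD$. By (3),
$$Q_h^*(s,a)\le\hat r+\hat PV^*_{h+1}+\xi\le\hat r+\hat PV_{h+1}+b.$$
Also $Q_h^*(s,a)\le1$, so $Q_h^*(s,a)\le Q_h(s,a)$. Now maximize over $a$. $\blacksquare$

## Appendix C. Missing Proofs in Section 6.2

### C.1 Proof of Lemma 4

Write $v=V_h(s)$, $v_*=V_h^*(s)$, $m=\hat PV_{h+1}$ and $m_*=\hat PV^*_{h+1}$. All four lie in $[0,1]$. From (4) and the identity $\hat P(c-f)^2=(c-\hat Pf)^2+\mathbb V(\hat P,f)$,
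$$F_h(s)-\hat PF_{h+1}=\alpha(v-m)-\beta(v_*-m_*)-\lambda\sigma^2-\lambda\sigma_*^2,$$
where
$$\alpha=1-\lambda(2-v-m)\in[0,1],\qquad\beta=1+\lambda(4-v_*-m_*)\in[1+2\lambda,2].$$
Because $a$ is greedy, $v-m\le\hat r+b$. By (3), $v_*-m_*\ge\Delta+\hat r-\xi$. Hence
$$\alpha(v-m)\le\hat r+b,\qquad\beta(v_*-m_*)\ge\Delta+(1+2\lambda)\hat r-2\xi.$$
Substituting, and then using $xy-\lambda y^2\le x^2/(4\lambda)$ and $\lambda\le1/5$,
$$
\begin{aligned}
F_h(s)+\Delta-\hat PF_{h+1}&\le b+2\xi-\lambda(\sigma^2+\sigma_*^2+2\hat r)\\
&=\big(c_1\sigma\sqrt\varepsilon-\lambda\sigma^2\big)+\big(\sigma_*\sqrt{8\varepsilon}-\lambda\sigma_*^2\big)+\big((c_2+4)\sqrt{\hat r\varepsilon}-2\lambda\hat r\big)+(c_3+18)\varepsilon\\
&\le\Big(\frac{c_1^2}4+2+\frac{(c_2+4)^2}8+\frac{c_3+18}5\Big)\frac\varepsilon\lambda .
\end{aligned}
$$
The constant is at most $654+2+6+16<700$. $\blacksquare$

### C.2 Proof of Lemma 5

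Let $m=\hat Pf$ and $g=|f-m|\le1$. Then $\hat P(f^2-m^2)=\hat Pg^2$ and $|f^2-m^2|\le2g$. Applied to $\mathbf 1_{s'}$, (2) gives $|P(s')-\hat P(s')|\le\sqrt{2\hat P(s')\varepsilon}+3\varepsilon$. Therefore
$$Pf^2-m^2=\hat Pg^2+(P-\hat P)(f^2-m^2)\ge\sum_{s'}\Big(\hat P(s')g(s')^2-2g(s')\sqrt{2\hat P(s')\varepsilon}-6\varepsilon\Big).$$
Each summand equals $\big(g(s')\sqrt{\hat P(s')}-\sqrt{2\varepsilon}\big)^2-8\varepsilon$, which is at least $-8\varepsilon$. $\blacksquare$

## Appendix D. Missing Proofs in Section 6.3

### D.1 Proof of Lemma 6

Both $\mathcal E_k$ and $Z_k$ are fixed under $\mathbb E_k$. Off $\mathcal E_k$ we have $Z_k=0$ and the claim is trivial, so assume $\mathcal E_k$.

Let $x_h$ be the $h$-th summand of $X_k$ in (8). It is determined once $s_h^k$ is observed. Since $U_h\ge1$, (7) gives
$$P_{s_h^k,a_h^k}U_{h+1}\le(1+\kappa x_h)\,U_h(s_h^k)\le e^{\kappa x_h}\,U_h(s_h^k).$$
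Thus $\mathbb E_k\big[U_h(s_h^k)\,e^{-\kappa(x_1+\dots+x_{h-1})}\big]$ is non-increasing in $h$.

At the first level, $U_1(s_1^k)\le10-Z_k$, because $F_1\ge1$. At the last level, $U_{H+1}$ is the constant $11-(1+5\lambda)^2\ge10-15\lambda$. So $(10-15\lambda)\,\mathbb E_ke^{-\kappa X_k}\le10-Z_k$. Since $e^{-\kappa X_k}\le1$, this gives
$$\mathbb E_ke^{-\kappa X_k}\le1-\frac{Z_k-15\lambda}{10}.$$

For $y\ge0$ we have $(1+y)(1+e^{-y})\ge1+y+e^{-y}\ge2$. Combining this with Bernoulli's inequality, which applies because $\kappa\ge1$,
$$\mathbb E_k(1+X_k)^{-\kappa}\le\mathbb E_k\frac1{1+\kappa X_k}\le\frac{1+\mathbb E_ke^{-\kappa X_k}}2\le1-\frac{Z_k-15\lambda}{20}\le e^{-(Z_k-15\lambda)/20}.\qquad\blacksquare$$
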